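# The Sampled Expected-Projection Method: A Three-Series Theorem That Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu proved that, for a measurable family of closed convex sets with an integrable selector, the iterates of the expected projection converge weakly exactly when this operator has a fixed point. We study the version in which each step is a relaxed projection onto one independently sampled set, with parameters that decrease to zero and have a divergent sum. We consider the class of all families that have a fixed point and whose distance from the origin is dominated by a given integrable law. In every separable Hilbert space of dimension at least three, we give necessary and sufficient conditions for almost sure weak convergence to a fixed point throughout this class. In dimensions one and two we do the same under a variance condition that is automatic for the parameters $1/k$. For these parameters a first moment suffices on the line, while the optimal moment condition is $L\sqrt{\log L}$ in every finite dimension $d\ge2$ and $L\log L$ in infinite dimension.

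**Keywords:** Metric projection, Inconsistent stochastic convex feasibility, Stochastic approximation, Three-series theorem, Strong law of large numbers.

**Classification:** 47J26, 60F15, 62L20, 90C25

## 1 Introduction

**1.1** Let $H$ be a real separable Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and let $(\Omega,\mathcal A,\mu)$ be a complete probability space. By a *family* we mean a measurable point-to-set mapping $Q$ from $\Omega$ to $H$, with nonempty closed convex values, such that $\operatorname{dist}(0,Q_\omega)$ is integrable. The last requirement says that $Q$ has an integrable selector. We write $P_\omega$ for the metric projection onto $Q_\omega$ and $\mathbf Px=\int P_\omega x\,d\mu(\omega)$ for the *expected projection*. The subject of this paper is the following sampling problem.

**(SP):** Fix relaxation parameters satisfying

$$1\ge\lambda_1\ge\lambda_2\ge\cdots,\qquad \lambda_k\to0,\qquad t_k:=\lambda_1+\dots+\lambda_k\to\infty. \tag{1}$$

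Let $\omega_1,\omega_2,\dots$ be independent with law $\mu$. The *sampled sequence* with initial point $X^0\in H$ is

$$X^k=X^{k-1}+\lambda_k\left(P_{\omega_k}X^{k-1}-X^{k-1}\right),\qquad k\ge1. \tag{2}$$

Which relations between the parameters and the tail of $\operatorname{dist}(0,Q_\omega)$ guarantee that $X^k$ almost surely converges weakly to a fixed point of $\mathbf P$, whenever one exists?

**1.2** The expected-projection method (EPM) $x^{k+1}=\mathbf Px^k$ was studied by Butnariu and Flåm [4] for consistent families, that is, when some point lies in almost every $Q_\omega$. Butnariu [3] removed consistency: the EPM converges weakly if and only if $Fix(\mathbf P)\ne\emptyset$. His theorem needs only a first moment, but each iteration needs an exact Bochner integral. The recursion (2) avoids the integral. When $\lambda_k=1/k$ and the sets are singletons, it computes the sample mean.

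For consistent families, almost sure weak convergence of random projections is proved in [8]. Inconsistent families are covered by Madariaga [12, Proposition 5.2] in finite dimension and by Cortild, Cartis and Peypouquet [6, Theorem 2.13] in Hilbert space; see also [2]. Both theorems assume a second moment and $\sum\lambda_k^2<\infty$. Stochastic approximation with infinite variance is studied in [13] under a moment of order $p>1$, and in [10] under hypotheses of strong-law type on the noise.

Butnariu's theorem and Kolmogorov's strong law both suggest that a first moment should suffice in (SP) when $\lambda_k=1/k$. This raises two questions: (i) Does it suffice? (ii) What is the exact condition for general parameters?

**1.3** Theorem 2.2 shows that the answer to (i) is affirmative only for $d=1$. It answers (ii) completely for $d\ge3$, and subject to a variance condition for $d\le2$. Here necessity refers to convergence for all families with a prescribed tail bound, not for each individual family. There are four different criteria, corresponding to $d=1$, $d=2$, $3\le d<\infty$ and $d=\infty$. To our knowledge, this dependence on the dimension has not been observed before.

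The reason for it is geometric. Up to time $k$, the iteration has essentially not met the sets at distance greater than $1/\lambda_k$. This produces a bias of some size $\beta_k$. In finite dimension, projections supply a restoring force in every direction in which this bias can act, so the iterates slide along $Fix(\mathbf P)$ only at a speed of order $\beta_k^2$. In the plane, convexity also limits the total sliding that each single set can cause. In infinite dimension the restoring force need not be uniform, and the bias can accumulate at first order.

Section 3 contains a strong law with optimal moment conditions, and applications to linear operator equations, nonexpansive operators and convex optimization.

## 2 The convergence theorem

**2.1** Condition (1) is assumed throughout. Let $\nu$ be a probability measure on $[1,\infty)$ with finite mean $\bar w$. A family is *$\nu$-dominated* if there are a measurable function $W$ on $\Omega$ with law $\nu$ and a constant $c$ such that $\operatorname{dist}(0,Q_\omega)\le cW(\omega)$ almost everywhere. Every family is dominated by the law of $1+\operatorname{dist}(0,Q_\omega)$. Put

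$$v_k=\int\min(1,\lambda_k^2u^2)\,d\nu(u),\qquad \beta_k=\int_{\{u>1/\lambda_k\}}u\,d\nu(u).$$

Then $\beta_k$ decreases to $0$. Two of Kolmogorov's three series are contained in the variance condition

$$\sum_k v_k<\infty. \tag{S}$$

The series of truncated means is replaced by the following condition.

| Dimension | Condition $(M_d)$ |
|---|---|
| $d=1$ | no restriction |
| $d=2$ | $\sup_k t_k\beta_k^2<\infty$ |
| $3\le d<\infty$ | $\sum_k\lambda_k\beta_k^2<\infty$ |
| $d=\infty$ | $\sum_k\lambda_k\beta_k<\infty$ |

Since $\beta_k$ is nonincreasing, each line implies those above it.

We call $(\lambda,\nu)$ *admissible for $H$* if, for every $\nu$-dominated family in $H$ with $Fix(\mathbf P)\neq\emptyset$, each sampled sequence almost surely (a.s.) converges weakly to a point of $Fix(\mathbf P)$. The probability space may vary with the family.

**2.2** The main result is the following.

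**Theorem.**

**(A)** *Assume* (S), *and let $Q$ be $\nu$-dominated. Either every sampled sequence is a.s. bounded, or every sampled sequence is a.s. unbounded. In the first case all weak accumulation points a.s. belong to $Fix(\mathbf P)$, which is therefore nonempty.*

**(B)** *If* (S) *and $(M_d)$ hold, then $(\lambda,\nu)$ is admissible for $H$.*

**(C)** *If* (S) *holds and $(M_d)$ fails, there is a $\nu$-dominated family with $Fix(\mathbf P)\ne\emptyset$ for which every sampled sequence is a.s. unbounded.*

**(D)** *If $d\ge3$ and* (S) *fails, there is a $\nu$-dominated family with $Fix(\mathbf P)\ne\emptyset$ for which every sampled sequence has probability zero of converging weakly to a fixed point.*

*In particular, for $d\ge3$ the pair $(\lambda,\nu)$ is admissible if and only if* (S) *and $(M_d)$ hold. For $d\le2$, a pair satisfying* (S) *is admissible if and only if $(M_d)$ holds.*

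**2.3** Three special cases illustrate the criterion.

(j) If $\nu$ has a second moment, then (S) is equivalent to $\sum\lambda_k^2<\infty$ and implies $(M_\infty)$. Thus, for $d\ge3$, the Robbins–Monro condition is necessary even if all the sets meet a fixed ball.

(jj) If $\lambda_k=k^{-a}$ with $1/2<a<1$, then (S) is equivalent to $\int u^{1/a}d\nu<\infty$ and again implies $(M_\infty)$.

(jjj) If $\lambda_k=1/k$, then (S) always holds, because $\sum_k\min(1,u^2/k^2)\le2u$. Suppose that $\nu(u,\infty)\sim u^{-1}(\log u)^{-p}$ with $p>1$. Then $\beta_k\asymp(\log k)^{1-p}$. The pair is always admissible for $d=1$. For $d=2$ it is admissible exactly when $p\ge3/2$, for $3\le d<\infty$ exactly when $p>3/2$, and for $d=\infty$ exactly when $p>2$. Hence the four criteria are distinct.

**2.4** We first reduce (SP) to a deterministic question. Standard properties of projections and nonexpansive operators can be found in [1]. Define

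$$R_\omega=I-P_\omega,\qquad A=I-\mathbf P,\qquad \chi_k=\mathbf 1_{\{\lambda_kW\le1\}},$$

$$A_kx=\int\chi_kR_\omega x\,d\mu,\qquad T_k=I-\lambda_kA_k .$$

The operators $A$, $A_k$ and $T_k$ are averages of nonexpansive operators, so they are nonexpansive. From $\|R_\omega x\|\le(c+\|x\|)W(\omega)$ we get

$$\|A_kx-Ax\|\le(c+\|x\|)\beta_k,\qquad \lambda_k^2\int\chi_k\|R_\omega x\|^2d\mu\le(c+\|x\|)^2v_k. \tag{3}$$

Let $\mathsf E_k$ denote conditional expectation given $\mathcal F_k=\sigma(\omega_1,\dots,\omega_k)$. Write

$$X^k=T_kX^{k-1}+D_k+J_k,\qquad D_k=\lambda_k\left(A_kX^{k-1}-\chi_k(\omega_k)R_{\omega_k}X^{k-1}\right). \tag{4}$$

Then $\mathsf E_{k-1}D_k=0$ and $\mathsf E_{k-1}\|D_k\|^2\le(c+\|X^{k-1}\|)^2v_k$. The remainder $J_k$ vanishes when $\chi_k(\omega_k)=1$. Under (S) this happens a.s. for all large $k$, since $\mu(\chi_k=0)\le v_k$.

We use the Robbins–Siegmund theorem [15] in the following form. *Let $Y_k\ge0$ be adapted, let $a_k,b_k,c_k\ge0$ be $\mathcal F_{k-1}$-measurable, and suppose that*

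$$\mathsf E_{k-1}Y_k\le(1+a_k)Y_{k-1}+b_k-c_k.$$

*Then, a.s. on the event $\{\sum(a_k+b_k)<\infty\}$, the sequence $Y_k$ has a finite limit and $\sum c_k<\infty$.*

A *quasi-orbit* is a deterministic sequence $\{z^k\}_{k\ge m}$, starting at any index $m$, such that $\sum_{k>m}\|z^k-T_kz^{k-1}\|<\infty$. The next lemma combines Kolmogorov's truncation with a comparison of random and deterministic iterates. Under a second moment, a similar comparison is used in [6, Theorem 2.11].

**Lemma.** *Assume* (S), *and let $\{z^k\}$ be a quasi-orbit. If it is bounded, then $\|X^k-z^k\|$ a.s. has a finite limit. If it is unbounded, then $\{X^k\}$ is a.s. unbounded.*

**Proof.** Put $\varepsilon_k=\|z^k-T_kz^{k-1}\|$ and fix $n\ge m$. For $k\ge n$, let $I_k=\prod_{n<j\le k}\chi_j(\omega_j)$ and $Y_k=I_k\|X^k-z^k\|^2$. For $k>n$ we have $Y_k\le I_{k-1}\|T_kX^{k-1}-z^k+D_k\|^2$. Therefore

$$\mathsf E_{k-1}Y_k\le(1+\varepsilon_k)Y_{k-1}+\varepsilon_k+\varepsilon_k^2+I_{k-1}(c+\|X^{k-1}\|)^2v_k .$$

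If $\{z^k\}$ is bounded, the last term is at most a constant times $v_k(1+Y_{k-1})$, so $Y_k$ converges a.s. For an arbitrary quasi-orbit, $Y_k$ converges a.s. on the event that $\{X^k\}$ is bounded. Almost surely, there is an $n$ for which $I_k=1$ for all $k\ge n$. Both assertions follow. □

**2.5** The next lemma is deterministic and identifies accumulation points.

**Lemma.** *Let $\{x^k\}$ be a bounded sequence with $x^k=x^{k-1}-\lambda_k(Ax^{k-1}+\zeta^k)$, where $\|\zeta^k\|\to0$. Then its weak accumulation points belong to $Fix(\mathbf P)$.*

**Proof.** The function

$$F(x)=\tfrac12\int\left[\operatorname{dist}^2(x,Q_\omega)-\operatorname{dist}^2(0,Q_\omega)\right]d\mu$$

is finite and convex, and its gradient is the nonexpansive operator $A$. Hence $Fix(\mathbf P)=\operatorname{Argmin}F$ and

$$F(x^k)\le F(x^{k-1})-\tfrac12\lambda_k\left(\|Ax^{k-1}\|^2-\|\zeta^k\|^2\right).$$

Fix $y\in H$, $\varepsilon>0$ and $M>\sup_k\|x^k-y\|$. If $F(x^{k-1})\ge F(y)+\varepsilon$, convexity gives $\|Ax^{k-1}\|\ge\varepsilon/M$. For large $k$, such a step lowers $F$ by at least $\lambda_k\varepsilon^2/(4M^2)$. No step raises $F$ by more than $\|\zeta^k\|^2/2$.

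Since $\sum\lambda_k=\infty$, it follows that $\limsup F(x^k)\le F(y)+\varepsilon$. By weak lower semicontinuity, every weak accumulation point minimizes $F$. □

**Proof of (A).** The dichotomy follows from Lemma 2.4, applied to one fixed exact orbit $z^k=T_kz^{k-1}$.

For each integer $N$, the martingale $\sum_kD_k\mathbf 1_{\{\|X^{k-1}\|\le N\}}$ is bounded in $L^2$. So, in the bounded case, the tails $\delta^k=\sum_{j>k}(D_j+J_j)$ a.s. exist and tend to zero. We remove them as in Kushner and Clark [11]. By (4), the points $x^k=X^k+\delta^k$ satisfy $x^k=x^{k-1}-\lambda_kA_kX^{k-1}$. By (3), $\|A_kX^{k-1}-Ax^{k-1}\|\to0$. The lemma therefore applies to $\{x^k\}$, which has the same weak accumulation points as $\{X^k\}$. □

**2.6** We now establish the restoring force mentioned in 1.3. Let $d<\infty$ and $z\in Fix(\mathbf P)$. Put $r_\omega=R_\omega z$, so that $\int r_\omega d\mu=0$. Let $L$ be the orthogonal complement of $\{u:\langle r_\omega,u\rangle=0\text{ a.e.}\}$, and let $\Pi$ be the orthogonal projection onto $L$. Then $r_\omega\in L$ a.e., so

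$$A_kz\in L,\qquad\|A_kz\|\le(c+\|z\|)\beta_k. \tag{5}$$

**Lemma.** *Put $G_k(x)=\langle A_kx-A_kz,x-z\rangle$. There is $\gamma\in(0,1]$ such that, for all large $k$ and all $x\in H$,*

$$\|A_kx-A_kz\|^2\le G_k(x),\qquad \gamma\|\Pi(x-z)\|^2\le G_k(x). \tag{6}$$

*Moreover, each $x\in Fix(\mathbf P)$ satisfies $x-z\in L^\perp$ and $P_\omega x=P_\omega z+x-z$ a.e.*

**Proof.** Let $g_\omega=R_\omega x-r_\omega$. Firm nonexpansiveness gives $\|g_\omega\|^2\le\langle g_\omega,x-z\rangle$. Thus $\int\chi_k\|g_\omega\|^2d\mu\le G_k(x)$, which proves the first inequality.

The variational inequality for $P_\omega z$ gives

$$0\ge\langle r_\omega,P_\omega x-P_\omega z\rangle=\langle r_\omega,x-z-g_\omega\rangle.$$

Put $n_\omega=r_\omega/\|r_\omega\|$, with $n_\omega=0$ if $r_\omega=0$. Then $\|g_\omega\|\ge\langle n_\omega,x-z\rangle_+$, and so

$$G_k(x)\ge\psi_k(\Pi(x-z)),\qquad\text{where }\ \psi_k(u)=\int\chi_k\langle n_\omega,u\rangle_+^2\,d\mu .$$

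For $u\in L\setminus\{0\}$, the function $\langle r_\omega,u\rangle$ has mean zero and is not a.e. zero. It is therefore positive on a set of positive measure. Since $\chi_k\uparrow1$, the open sets $\{\psi_k>0\}$ increase and cover the unit sphere of $L$. Compactness, monotonicity in $k$ and homogeneity give the second inequality.

If $x\in Fix(\mathbf P)$, then $G_k(x)\to0$. Hence $\Pi(x-z)=0$ and $g_\omega=0$ a.e. □

**2.7** We begin the proof of (B). Call $z\in Fix(\mathbf P)$ *stable* if every ball centered at $z$ contains a quasi-orbit. For such a point, Lemma 2.4 shows that $\{X^k\}$ is a.s. bounded and that the upper and lower limits of $\|X^k-z\|$ differ by arbitrarily little. Thus $\|X^k-z\|$ converges a.s.

Suppose that the stable points are dense in $Fix(\mathbf P)$. Using a countable dense set of them, we find that a.s. $\|X^k-z\|$ converges for all $z\in Fix(\mathbf P)$ simultaneously. Together with (A), this gives weak convergence by Opial's argument [14] (see also [3, Section 2.8]). It remains to prove density.

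*The case $d=\infty$.* By (3) and $(M_\infty)$, each constant sequence $z^k=z\in Fix(\mathbf P)$ is a quasi-orbit.

*The case $3\le d<\infty$.* Put $u=x-z$ and $b=A_kz\in L$. For large $k$ we have $\lambda_k\le1/2$, and (6) gives

$$\begin{aligned}\|T_kx-z\|^2&\le\|u\|^2-2\lambda_kG_k(x)+2\lambda_k\|b\|\,\|\Pi u\|+2\lambda_k^2\left(G_k(x)+\|b\|^2\right)\\&\le\|u\|^2+(1+\gamma^{-1})\lambda_k\|b\|^2 .\end{aligned}$$

By (5) and $(M_d)$, the exact orbit started at $z^m=z$ stays in any prescribed ball around $z$ when $m$ is large. So every fixed point is stable.

*The case $d\le2$.* The set $Fix(\mathbf P)$ is convex, so it suffices to consider $z$ in its relative interior. If $L=\{0\}$, then $T_kz=z$ and $z$ is stable.

Suppose that $Fix(\mathbf P)=\{z\}$, and fix $\varepsilon>0$. Uniformly on the ball $\|x-z\|\le\varepsilon$,

$$\|T_kx-z\|^2=\|x-z\|^2-2\lambda_k\left(\langle Ax,x-z\rangle+o(1)\right).$$

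By (6), $\langle Ax,x-z\rangle\ge\|Ax\|^2$, and this is bounded away from zero on the compact shell $\varepsilon/2\le\|x-z\|\le\varepsilon$. Hence $T_k$ maps the ball into itself for large $k$, and $z$ is stable.

By Lemma 2.6, only one case remains: $d=2$, $\dim L=1$, and $Fix(\mathbf P)$ is a nondegenerate interval in $z+L^\perp$.

**2.8** In the remaining case, choose unit vectors $e_1\in L^\perp$ and $e_2\in L$, and a number $\delta>0$ with $z\pm\delta e_1\in Fix(\mathbf P)$.

**Lemma.** *Let real numbers $\eta_k$ satisfy $|\eta_{k-1}|\le Kt_k^{-1/2}$ for $k>m$. Then, for almost every $\omega$,*

$$\sum_{k>m}\lambda_k\left|\langle R_\omega(z+\eta_{k-1}e_2),e_1\rangle\right|\le4K^2/\delta .$$

**Proof.** Use coordinates with origin $P_\omega z$ and axes $e_1,e_2$. Then $z=(0,\rho)$ for some $\rho$, and Lemma 2.6 shows that $Q_\omega$ contains $(\pm\delta,0)$. Let $-h_-$ and $h_+$ be the endpoints of the intersection of $Q_\omega$ with the vertical axis, where $h_\pm\in[0,\infty]$.

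Let $x=z+\eta e_2=(0,\theta)$ and $P_\omega x=(a,b)$. We claim that

$$|a|\le\frac{|\eta|}{\delta}\sum_{h\in\{h_-,h_+\},\ h<|\eta|}h . \tag{7}$$

We may assume $a\ne0$ and, by symmetry, $\theta>0$. Then $\theta>h_+$. Testing the variational inequality for $P_\omega x$ at $(-\delta\operatorname{sgn}a,0)$ gives

$$|a|(\delta+|a|)\le b(\theta-b)\le b\theta.$$

In particular, $b>0$. The segment from the test point to $(a,b)$ meets the vertical axis at height $b\delta/(\delta+|a|)$, which is at most $h_+$. Hence $|a|\le\theta h_+/\delta$. The variational inequality for $P_\omega z$ gives $\rho b\le0$, so $\theta=\rho+\eta\le\eta$. This proves (7).

By (7), each of the at most two values $h\in(0,\infty)$ contributes to the series at most

$$\frac{Kh}{\delta}\sum_{t_k<K^2/h^2}\lambda_kt_k^{-1/2}\le\frac{Kh}{\delta}\int_0^{K^2/h^2}t^{-1/2}dt=\frac{2K^2}{\delta}.\qquad\square$$

**End of the proof of (B).** By (5) and $(M_2)$, we have $\|A_kz\|\le Bt_k^{-1/2}$ for some $B>0$. Take $m$ so large that $t_m\ge2/\gamma$ and (6) holds for $k>m$. Define

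$$\eta_m=0,\qquad\eta_k=\eta_{k-1}-\lambda_k\langle A_k(z+\eta_{k-1}e_2),e_2\rangle .$$

Since $\gamma\eta^2\le G_k(z+\eta e_2)\le\eta^2$, we obtain

$$|\eta_k|\le(1-\gamma\lambda_k)|\eta_{k-1}|+B\lambda_kt_k^{-1/2}.$$

Let $K=2B/\gamma$. If $|\eta_{k-1}|\le Kt_k^{-1/2}$, then

$$|\eta_k|\le K(1-\gamma\lambda_k/2)\,t_k^{-1/2}\le Kt_{k+1}^{-1/2},$$

because $(t_k/t_{k+1})^{1/2}\ge1-\lambda_{k+1}/t_{k+1}\ge1-\gamma\lambda_k/2$. By induction, the hypothesis of the lemma holds.

For $z^k=z+\eta_ke_2$ we have $z^k-T_kz^{k-1}=\lambda_k\langle A_kz^{k-1},e_1\rangle e_1$. Integrating the bound of the lemma shows that $\{z^k\}$ is a quasi-orbit. It stays within $Kt_m^{-1/2}$ of $z$, and $m$ can be arbitrarily large. Thus $z$ is stable. □

**2.9** We turn to (C) and (D). In all the examples, $\Omega=[1,\infty)\times[0,1]$ carries the completed product of $\nu$ and Lebesgue measure. Its coordinates are $W$ and $V$. Choices made "with probability $p$" depend on $V$ only. We put $\mu_k=\int\chi_kd\mu$.

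For (C) in finite dimension we use the centered variable $\xi=\bar w-W$. Fix $m$ with $\lambda_m\le1/(2\bar w)$. For $k\ge m$,

$$\mu_k\ge\tfrac12,\qquad\int\chi_k\xi\,d\mu=\int(1-\chi_k)(W-\bar w)\,d\mu\ge\tfrac12\beta_k. \tag{8}$$

**Proof of (C) for $d=2$.** Choose $k_1<k_2<\cdots$ with $t_{k_j}\beta_{k_j}^2\ge4^j$, and put $a_j=\beta_{k_j}/j$. In coordinates $(s,y)$, let $Q_\omega$ be the line $\{y=\xi\}$ with probability $1/3$, and the half-plane $\{y\le a_js\}$ with probability $\frac23 2^{-j}$, $j\ge1$. This family is $\nu$-dominated, and $\mathbf P0=0$.

Projection onto the $j$-th half-plane displaces $(s,y)$ by

$$\frac{(y-a_js)_+}{1+a_j^2}\,(a_j,-1).$$

Consider the exact orbit $(s_k,y_k)$ of the operators $T_k$ started at $(s_m,y_m)=(0,\beta_m/6)$. The sequence $s_k$ is nondecreasing. By (8) and induction,

$$y_k\ge(1-\lambda_k)y_{k-1}+\lambda_k\beta_k/6\ge\beta_k/6. \tag{9}$$

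Suppose that $s_k$ is bounded. For large $j$ we then have $a_j\le1$ and $y_{k-1}-a_js_{k-1}\ge\beta_{k_j}/12$ for all $m<k\le k_j$. Consequently,

$$s_{k_j}\ge\frac{(t_{k_j}-t_m)\beta_{k_j}^2}{72\,j\,2^j}\longrightarrow\infty,$$

a contradiction. So the orbit is unbounded, and Lemma 2.4 applies. □

**2.10** In dimension three, a single cone causes sliding at all scales. That under-relaxed projections can slide along the least-squares set in $\mathbf R^3$ was shown for cyclic control, with different sets, by Cominetti, Roshchina and Williamson [5].

Use coordinates $x=(s,y,w)$, and let

$$C=\{s\ge0,\ w\ge0,\ y^2\le2sw\}.$$

This is a self-dual cone. Let $q(x)=(q_1,q_2,q_3)$ be the displacement of $x$ under projection onto $e_3+C$.

**Lemma.** *We have $q_1\ge0$ and $q_2=-\kappa y$ for some $\kappa=\kappa(x)\in[0,1]$. If $w\le1/2$, then*

$$y^2\le8\,q_1\,\|x-e_3\|^2. \tag{10}$$

**Proof.** By Moreau's decomposition, $x-e_3=p-q$ with $p,q\in C$ and $\langle p,q\rangle=0$. Since

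$$0=\langle p,q\rangle\ge\left(\sqrt{p_1q_1}-\sqrt{p_3q_3}\right)^2,$$

we have $p_1q_1=p_3q_3$. Also $p_2q_2\le0$ and $y=p_2-q_2$, which gives the assertion about $q_2$.

If $w\le1/2$, then $q_3=p_3+1-w\ge1/2$. Hence

$$p_2^2\le2p_1p_3=2p_1^2q_1/q_3\le4p_1^2q_1,\qquad q_2^2\le2q_1q_3\le4q_3^2q_1.$$

Now use $y^2\le2p_2^2+2q_2^2$ and $\|p\|^2+\|q\|^2=\|x-e_3\|^2$. □

Given a centered variable $\xi$ that is not a.s. zero, let $Q_\omega$ be one of the sets

$$\{y=\xi\},\qquad\{w=-1\},\qquad e_3+C, \tag{11}$$

each with probability $1/3$. The projections of $0$ onto them are $\xi e_2$, $-e_3$ and $e_3$. So $0\in Fix(\mathbf P)$, and by Lemma 2.6 all fixed points lie on the $s$-axis. If $H=\mathbf R^3\oplus H'$, we replace $Q_\omega$ by $Q_\omega\oplus H'$. The $H'$-component of the iterates is then constant, so it suffices to work in $\mathbf R^3$.

**Proof of (C) for $3\le d<\infty$.** Take $\xi=\bar w-W$. It is not a.s. zero, since $(M_d)$ fails. By the lemma and (8), the exact orbit started at $z^m=(0,\beta_m/6,0)$ satisfies (9).

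Suppose that this orbit is bounded. Then (3) and Lemma 2.5 give $w_k\to0$. By (9) and (10), there is $c'>0$ such that, for large $k$,

$$s_k-s_{k-1}=\tfrac13\lambda_k\mu_k\,q_1(z^{k-1})\ge c'\lambda_k\beta_k^2.$$

Since $\sum\lambda_k\beta_k^2=\infty$, this is a contradiction. Lemma 2.4 completes the proof. □

**2.11 Proof of (D).** Use (11) with $\xi=UW$, where $U$ is uniform on $[-1,1]$ and independent of $W$. For example, choose the first set when $V<1/3$ and put $U=6V-1$ there. Since $1-u^{-1}\sin u\ge\min(1,u^2)/7$ for $u>0$, we have

$$\mathsf E\cos(\lambda_k\xi)\le1-v_k/7. \tag{12}$$

Write $X^k=(s_k,y_k,w_k)$, and let $E$ be the event that $X^k$ converges to a fixed point. On $E$ we have $y_k\to0$ and $w_k\to0$. Apply the Robbins–Siegmund theorem to the identity

$$\mathsf E_{k-1}e^{-s_k}=e^{-s_{k-1}}-\tfrac13e^{-s_{k-1}}\left(1-e^{-\lambda_kq_1(X^{k-1})}\right).$$

It gives $\sum\lambda_kq_1(X^{k-1})<\infty$ a.s. on $E$. By (10), $\sum\lambda_ky_{k-1}^2<\infty$ a.s. on $E$.

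If the first set in (11) is drawn, then $y_k=(1-\lambda_k)y_{k-1}+\lambda_k\xi$. Otherwise $y_k=(1-\kappa\lambda_k)y_{k-1}$ with $\kappa\in[0,1]$. For every such $\kappa$,

$$\cos((1-\kappa\lambda_k)y)\le\cos y+\lambda_ky^2.$$

The symmetry of $\xi$, the inequality $\cos1>1/2$ and (12) now give

$$\mathsf E_{k-1}\cos y_k\le\cos y_{k-1}+\lambda_ky_{k-1}^2+2\cdot\mathbf 1_{\{|y_{k-1}|>1\}}-\frac{v_k}{42}\mathbf 1_{\{|y_{k-1}|\le1\}} .$$

Apply the Robbins–Siegmund theorem to $1+\cos y_k$. If $E$ had positive probability, we would obtain $\sum v_k<\infty$, contrary to the hypothesis. □

**2.12** It remains to prove (C) for $d=\infty$. Assume (S) and $\sum\lambda_k\beta_k=\infty$. Let $\{e_n\}$ be an orthonormal basis, and write $x_n=\langle x,e_n\rangle$.

We use hyperplanes whose bias pushes the iterate along one axis. Before they pull it back, half-spaces rotate it onto a new axis with little loss of norm. Slow rotation through successive coordinate planes is the idea behind the examples of Genel and Lindenstrauss [7] and Hundal [9]. Here it makes the successive pushes add up.

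*Time scales.* Put $\sigma=\sum_k\lambda_k(1-\chi_k)$, which is a function of $W$. Put also $\Lambda=\sum\lambda_k^2\le\sum v_k<\infty$ and $\rho(B)=\int_BW\sigma\,d\mu$. Then

$$\chi_k=1\iff\sigma<t_k,\qquad\sigma\le\Lambda W,\qquad\rho(\Omega)=\sum\lambda_k\beta_k=\infty. \tag{13}$$

The measure $\rho$ is finite on sets where $\sigma$ is bounded.

Let $\Gamma_n=4^{n^3}$ and $U_0=1$. Recursively, let $\tau_n>U_{n-1}$ be the least number such that $\rho(U_{n-1}<\sigma\le\tau_n)\ge2^{-n}$, and put $U_n=\Gamma_n\tau_n$. By minimality, $\rho(U_{n-1}<\sigma<\tau_n)\le2^{-n}$. Hence the numbers $c_n=\rho(\tau_n\le\sigma\le U_n)$ have infinite sum.

Choose $\mathcal N=\{n_0,n_0+3,n_0+6,\dots\}$ such that $\sum_{n\in\mathcal N}\min(1,c_n)=\infty$. We take $n_0\ge3$ so large that $\mu_k\ge1/2$ whenever $t_k>U_{n_0}$. From now on $n\in\mathcal N$.

*Hyperplanes.* Define

$$E_n=\left\{\tau_n\le\sigma\le U_n,\ V<\frac1{2\max(1,c_n)}\right\},\qquad m_n=\int_{E_n}W\,d\mu .$$

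Then $\rho(E_n)=\frac12\min(1,c_n)$ and $m_n\le1/(2\tau_n)$. The integral of $W$ over $\{U_{n-2}<\sigma\le\tau_{n-1}\}$ is at least $2^{1-n}/\tau_{n-1}\ge1/\tau_n$. So there is $\theta_n\in[0,1/2]$ such that

$$E_n'=\{U_{n-2}<\sigma\le\tau_{n-1},\ V<\theta_n\}\quad\text{satisfies}\quad\int_{E_n'}W\,d\mu=m_n .$$

All these events are disjoint subsets of $\{V<1/2\}$. Put $Q_\omega=\{x:x_n=W\}$ on $E_n'$ and $Q_\omega=\{x:x_n=-W\}$ on $E_n$.

*Half-spaces.* Let $\alpha_n=\pi/(2n^2)$. For $1\le i\le n^2$, put

$$K_{n,i}=\{x:x_n\sin(i\alpha_n)\le x_{n+3}\cos(i\alpha_n)\},\qquad p_{n,i}=\frac{2^n}{4^{ni}U_n}.$$

The sum of all the $p_{n,i}$ is less than $1/2$. Let $Q_\omega=K_{n,i}$ when $V$ lies in a subinterval of $[1/2,1]$ of length $p_{n,i}$, these subintervals being disjoint. On the rest of $\Omega$, put $Q_\omega=H$.

This family satisfies $\operatorname{dist}(0,Q_\omega)\le W$ and $\mathbf P0=0$. With $R_{n,i}=I-P_{K_{n,i}}$, we have

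$$T_kx=x+\lambda_k\sum_n(f_{n,k}-g_{n,k}x_n)e_n-\lambda_k\mu_k\sum_{n,i}p_{n,i}R_{n,i}x, \tag{14}$$

where

$$f_{n,k}=\int_{E_n'}\chi_kW\,d\mu-\int_{E_n}\chi_kW\,d\mu,\qquad g_{n,k}=\int_{E_n\cup E_n'}\chi_k\,d\mu\le\frac{\Lambda}{\tau_nU_{n-2}}. \tag{15}$$

The last bound holds because $W\ge U_{n-2}/\Lambda$ on $E_n\cup E_n'$, while the integral of $W$ over this set is $2m_n\le1/\tau_n$.

By (13), the second integral in $f_{n,k}$ vanishes if $t_k\le\tau_n$, and the first equals $m_n$ if $t_k>\tau_n$. Thus $f_{n,k}\ge0$. Also, $f_{n,k}=0$ unless $U_{n-2}<t_k\le U_n$. The total push along $e_n$ is

$$a_n:=\sum_k\lambda_kf_{n,k}=\rho(E_n)-\rho(E_n').$$

Since $\rho(E_n')\le\tau_{n-1}m_n\le\tau_nm_n/2\le\rho(E_n)/2$, we have

$$\tfrac14\min(1,c_n)\le a_n\le\tfrac12,\qquad\text{and so}\quad\sum_{n\in\mathcal N}a_n=\infty. \tag{16}$$

**2.13** By Lemma 2.4, the following statement completes the proof of the theorem.

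**Lemma.** *The family constructed in* 2.12 *has an unbounded quasi-orbit.*

**Proof.** Let *stage $n$* consist of the indices $k$ with $U_{n-2}<t_k\le U_n$. Let *phase $(n,i)$* consist of those with

$$4^{n(i-1)}U_n<t_k\le4^{ni}U_n .$$

Since $\Gamma_nU_n\le U_{n+1}$, the phases $(n,1),\dots,(n,n^2)$ lie between stages $n$ and $n+3$. Start from $z^0=0$ and proceed as follows.

- In stage $n$, put $z^k=z^{k-1}+\lambda_kf_{n,k}e_n$.
- In phase $(n,i)$, put $z^k=z^{k-1}-\lambda_k\mu_kp_{n,i}R_{n,i}z^{k-1}$. At the last index of the phase, replace the result by its projection onto $K_{n,i}$.
- At all other indices, put $z^k=z^{k-1}$.

By induction, stage $n$ starts at a point $\ell_ne_n$ with $\ell_n\ge0$ and ends at $(\ell_n+a_n)e_n$. During phase $(n,i)$, the point moves along a segment in the quadrant spanned by $e_n$ and $e_{n+3}$. Its polar angle goes from $(i-1)\alpha_n$ to $i\alpha_n$, and its norm decreases by the factor $\cos\alpha_n$. Therefore

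$$\ell_{n+3}=(\ell_n+a_n)(\cos\alpha_n)^{n^2}.$$

The product $\prod_n(\cos\alpha_n)^{n^2}$ is positive, because $\sum n^2\alpha_n^2<\infty$. So (16) gives $\ell_n\to\infty$. It also gives $\|z^k\|\le n$ whenever $t_k\le\Gamma_nU_n$.

Comparison with (14) shows that $\sum\|z^k-T_kz^{k-1}\|$ has three kinds of contributions.

*The terms containing $g_{n,k}$.* The $n$-th coordinate of $z^{k-1}$ vanishes when $t_k>\Gamma_nU_n$. By (15), these terms contribute at most $\Lambda n\Gamma_n^2/U_{n-2}$. This is summable in $n$, since

$$U_{n-2}\ge\Gamma_1\cdots\Gamma_{n-2}=4^{(n-2)^2(n-1)^2/4}.$$

*The terms containing $R_{n,i}$, outside phase $(n,i)$.* After this phase the point stays in $K_{n,i}$. Indeed, its angle is at least $i\alpha_n$ until the rotation ends, and afterwards its coordinates satisfy $z_n=0\le z_{n+3}$. Before the phase, these terms contribute at most

$$n\,p_{n,i}\,4^{n(i-1)}U_n=n2^{-n}.$$

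*The projection at the end of phase $(n,i)$.* Each step of the phase multiplies the distance to $K_{n,i}$ by $1-\lambda_k\mu_kp_{n,i}$. The parameters of the phase have sum at least $4^{ni}U_n/2$. So the final projection moves the point by at most $n\exp(-2^n/4)$.

The last two bounds are summable over $i\le n^2$ and $n\in\mathcal N$. □

## 3 Applications of the sampled EPM

**3.1** *A strong law of large numbers.* For $\lambda_k=1/k$, the recursion (2) is the running average

$$X^k=\frac1k\sum_{j=1}^kP_{\omega_j}X^{j-1}. \tag{17}$$

Define

$$\Phi_1(u)=u,\qquad\Phi_d(u)=u\sqrt{\log(e+u)}\quad(2\le d<\infty),\qquad\Phi_\infty(u)=u\log(e+u).$$

**Corollary.** (a) *Suppose that $\int\Phi_d(\operatorname{dist}(0,Q_\omega))\,d\mu<\infty$. If $Fix(\mathbf P)\ne\emptyset$, the sequence* (17) *a.s. converges weakly to a fixed point. Otherwise it is a.s. unbounded.*

(b) *Let $d\ge2$, and let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{u\to\infty}\phi(u)/\Phi_d(u)=0$. There is a family with $Fix(\mathbf P)\ne\emptyset$ and $\int\phi(\operatorname{dist}(0,Q_\omega))\,d\mu<\infty$ for which* (17) *is a.s. unbounded for every initial point.*

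**Proof.** Condition (S) holds by 2.3(jjj). Let $h(u)=\sum_{k<u}1/k$, so that $\log u\le h(u)\le1+\log u$ for $u\ge1$. Tonelli's theorem and Minkowski's integral inequality give

$$\sum_k\frac{\beta_k}k=\int u\,h(u)\,d\nu,\qquad\Big(\sum_k\frac{\beta_k^2}k\Big)^{1/2}\le\int u\sqrt{h(u)}\,d\nu .$$

Taking $W=1+\operatorname{dist}(0,Q_\omega)$, we obtain (a) from Theorem 2.2(A) and (B).

For (b), choose $2\le u_1<u_2<\cdots$ with $\Phi_d(u_j)\ge4^ju_j$ and $\phi(u_j)\le4^{-j}\Phi_d(u_j)$. Let $\nu$ have mass $2^j/\Phi_d(u_j)$ at $u_j$, and put the remaining mass at $1$. Then $\nu$ has finite mean and $\int\phi\,d\nu<\infty$.

If $d=\infty$, then $\int u\,h(u)\,d\nu=\infty$. If $d<\infty$, then for $k=\lceil u_j\rceil-1$,

$$t_k\beta_k^2\ge4^j\,\frac{\log u_j}{\log(e+u_j)}\longrightarrow\infty.$$

In both cases $(M_d)$ fails. The families constructed for Theorem 2.2(C) satisfy $\operatorname{dist}(0,Q_\omega)\le\max(W,\bar w)$, which proves (b). □

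**3.2** *First moments and linear operator equations.* If the parameters may depend on the tail, Butnariu's dichotomy has a sampled version under his original hypothesis.

**Corollary.** *For every $\nu$ with finite mean there are parameters satisfying* (1), (S) *and $(M_\infty)$. With these parameters, a sampled sequence of a $\nu$-dominated family a.s. converges weakly if and only if $Fix(\mathbf P)\ne\emptyset$, and its limit is then a fixed point.*

**Proof.** Choose positive integers $n_j$ with $n_{j+1}\ge2n_j$ and $\int_{\{u>2n_j\}}u\,d\nu\le2^{-j}$. Let the $j$-th block of parameters consist of $n_j$ copies of $1/(2n_j)$. Each block has sum $1/2$, so (1) holds and $\sum\lambda_k\beta_k\le1/2$. Moreover, $\lambda_k\le1/k$, which gives (S). Apply Theorem 2.2(A) and (B). □

For example, consider the equation $\langle a_\omega,x\rangle=b(\omega)$ with measurable data and $a_\omega\ne0$. Fredholm equations of the first kind with nonzero square-integrable kernel rows have this form. As in [3, Section 3.2], let $Q_\omega$ be the corresponding hyperplane, and assume that $\operatorname{dist}(0,Q_\omega)=|b(\omega)|/\|a_\omega\|$ is integrable.

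Then (2) is the under-relaxed randomized Kaczmarz method. With the parameters above, it a.s. converges weakly exactly when

$$\int\frac{b(\omega)-\langle a_\omega,x\rangle}{\|a_\omega\|^2}\,a_\omega\,d\mu=0$$

has a solution, and its limit is then a solution. By Corollary 3.1, one may take $\lambda_k=1/k$ if $|b(\omega)|/\|a_\omega\|$ belongs to $L\log L$.

**3.3** *Nonexpansive operators and convex optimization.* Let $N_\omega:H\to H$ be nonexpansive operators, measurable in $\omega$, with $\|N_\omega0\|\le cW(\omega)$ for some constant $c$ and some $W$ of law $\nu$. Suppose that $\mathbf N=\int N_\omega d\mu$ has a fixed point. Replacing $P_\omega$ by $N_\omega$ in (2) gives the stochastic Krasnoselskii–Mann iteration.

For parameters satisfying (1), the next result replaces the variance and step-size hypotheses of [6, Theorem 2.13] by an exact condition. It also shows that the weaker criteria of Theorem 2.2 in finite dimension do not extend to general nonexpansive operators.

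**Corollary.** *In any dimension $d\ge1$, this iteration a.s. converges weakly to a point of $Fix(\mathbf N)$, for all such operators and all initial points, if and only if* (S) *and $(M_\infty)$ hold.*

**Proof.** For sufficiency, put $R_\omega=I-N_\omega$ and $A=I-\mathbf N$. The operators $T_k$ remain nonexpansive, $A$ is $2$-Lipschitz, and (3) holds with $c+2\|x\|$ in place of $c+\|x\|$. The proof of (A) and the case of constant quasi-orbits in 2.7 therefore carry over, once Lemma 2.5 is proved without the function $F$.

Let $\{x^k\}$ be as in that lemma, and fix $z\in Fix(\mathbf N)$ and $M>0$. For large $k$, let $m$ be the largest index with $t_k-t_m\ge M$. Define $y^m=x^m$ and $y^j=y^{j-1}-\lambda_jAy^{j-1}$ for $j>m$. Then

$$\|y^k-x^k\|\le(M+1)\sup_{j>m}\|\zeta^j\|\longrightarrow0\qquad(k\to\infty).$$

By the standard Krasnoselskii–Mann estimates [1, Section 5.2], $\|Ay^j\|$ is nonincreasing and

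$$\sum_{j>m}\lambda_j(1-\lambda_j)\|Ay^{j-1}\|^2\le\|x^m-z\|^2.$$

Hence $\limsup\|Ax^k\|^2\le2\sup_j\|x^j-z\|^2/M$. Since $M$ is arbitrary, $Ax^k\to0$. By the demiclosedness principle, all weak accumulation points lie in $Fix(\mathbf N)$.

For necessity, take $N_\omega x=x+\xi(\omega)e$, where $e$ is a unit vector and $\xi$ is centered. Then $\mathbf N=I$, and convergence means that $\sum\lambda_k\xi(\omega_k)$ converges a.s. For $\xi=\pm W$ with an independent fair sign, Kolmogorov's three-series theorem gives (S). Now take $\xi=\bar w-W$. By (S), the series $\sum\lambda_k\left(\xi(\omega_k)-\int\chi_k\xi\,d\mu\right)$ converges a.s., so (8) gives $(M_\infty)$. □

In particular, let $f_\omega$ be convex functions, measurable in $\omega$, with $1$-Lipschitz gradients, and take $N_\omega=I-\nabla f_\omega$. Suppose that $\|\nabla f_\omega(0)\|$ belongs to $L\log L$. Then stochastic gradient descent with steps $1/k$ a.s. converges weakly to a minimizer of $\int[f_\omega(x)-f_\omega(0)]\,d\mu$, whenever a minimizer exists.

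## References

[1] H.H. Bauschke and P.L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., *Springer*, 2017.

[2] M. Bravo and R. Cominetti: Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds, *SIAM J. Control Optim.*, 62, 2024, 191-219.

[3] D. Butnariu: The expected-projection method: Its behavior and applications to linear operator equations and convex optimization, *J. Appl. Anal.*, 1, 1995, 93-108.

[4] D. Butnariu and S.D. Flåm: Strong convergence of expected-projection methods in Hilbert spaces, *Numer. Funct. Anal. Optim.*, 16, 1995, 601-636.

[5] R. Cominetti, V. Roshchina and A. Williamson: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, arXiv:1801.03216, 2018.

[6] D. Cortild, C. Cartis and J. Peypouquet: Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance, arXiv:2604.22581, 2026.

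[7] A. Genel and J. Lindenstrauss: An example concerning fixed points, *Israel J. Math.*, 22, 1975, 81-86.

[8] N. Hermer, D.R. Luke and A. Sturm: Random function iterations for consistent stochastic feasibility, arXiv:1808.05426, 2018.

[9] H.S. Hundal: An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57, 2004, 35-61.

[10] R.L. Karandikar, B.V. Rao and M. Vidyasagar: Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343, 2025.

[11] H.J. Kushner and D.S. Clark: Stochastic Approximation Methods for Constrained and Unconstrained Systems, *Springer*, New York, 1978.

[12] J.I. Madariaga: Convergence of the iterates of the stochastic proximal gradient method, arXiv:2604.13388, 2026.

[13] H.H. Nguyen, Q.D.T. Nguyen, D.A. Nguyen and S.T. Maguluri: Almost sure convergence of stochastic approximation: An interplay of noise and step size, arXiv:2602.10580, 2026.

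[14] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 73, 1967, 591-597.

[15] H. Robbins and D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, *Academic Press*, New York, 1971, 233-257.
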